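# Trading stability for samples: post hoc generalization composes after resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Statistical Stability characterizes adaptive generalization for sample-accurate mechanisms, yet mechanisms that are each stable on i.i.d. data can overfit completely when they share a sample. We show that one resampling step, a bootstrap with secret random weights, removes this obstacle for all mechanisms at once.

Any mechanism that is $\epsilon$-stable on $N$ samples from every distribution can be run as a black box on only $n$ samples. With high probability, its post hoc generalization error and its loss of accuracy are then $O(\epsilon\log(1/\epsilon)\,N/n)$, plus a sampling error. The logarithm cannot be removed in general. Consequently, $k$ adaptively chosen stable mechanisms can share one sample at a cost linear in $k$, or of order $\sqrt k$ under a second-moment condition. We also deduce that every task with linear accuracy criteria that can be solved replicably from $N$ samples can be solved from about $\sqrt N$ samples.

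## 1 Introduction

A sample is useful because statistics evaluated on it are close to their values on the population. For a statistic fixed in advance, this follows from concentration. In practice, data sets are reused, and each analysis is chosen after seeing earlier results. The theory of adaptive data analysis [DFH+15] restores the guarantee by requiring the analyses to be *stable*.

A stability notion has two jobs. It should prevent overfitting by any query chosen after seeing the output, a guarantee called *post hoc generalization* [CLN+16]. It should also *compose*, so that separately designed analyses can share a data set. Differential privacy and compression schemes do both jobs, but each excludes computations that generalize well. Ligett and Shenfeld [LS19] asked how far stability can be weakened, and found the limit for the first job. Their Local Statistical Stability (LSS) is necessary and sufficient for a sample-accurate mechanism to generalize on bounded linear queries.

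This weakest notion fails at the second job. Nissim et al. [NSS+18] constructed $O(\log n)$ mechanisms, each with nearly optimal post hoc generalization, whose joint output permits nearly maximal overfitting. The composition theorems of [LS19] avoid this example by assuming that each mechanism is stable under the posterior left by all earlier outputs. That posterior depends on the other mechanisms and is generally not a product distribution. It has therefore seemed necessary to choose between the weakest notion and a composable one.

We show that both are available. The counterexample gives every mechanism the same list of records. If each mechanism instead receives a suitable resample, then stability on i.i.d. data is enough.

### 1.1 Our Contribution

Our resampler gives record $i$ the secret weight $U_i^T$, where the $U_i$ are independent and uniform on $(0,1]$, and $T\approx\log_2(1/\epsilon)$. It then serves independent draws from the weighted sample. The mechanisms themselves are unchanged. The following summary omits an additive sampling error of $\tilde O(1/\sqrt n)$.

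**Stability can be traded for samples.** An $\epsilon$-LSS mechanism that expects $N$ samples can be run on $n$ samples. With high probability it has post hoc generalization error $O(\epsilon\log(1/\epsilon)N/n)$, and it loses at most that much accuracy (Theorem 3.2 and Corollary 3.5). This is a converse to amplification by subsampling. The bound is optimal up to a constant when $N/n$ is at least a fixed power of $1/\epsilon$ (Theorem 3.10).

**LSS and post hoc generalization compose.** Any $k$ adaptively chosen $\epsilon$-LSS mechanisms, each expecting $n$ samples, can share $n$ samples with error $O(k\epsilon\log(1/\epsilon))$ (Theorem 3.6). Linear growth in $k$ is necessary. It improves to $\sqrt k$ when the posterior of one sample element is also close to its prior in $\chi^2$ or KL divergence (Theorem 3.7 and Corollary 3.8). The linear bound comes from an efficient reduction, so it also applies to computationally bounded analysts (Theorem 3.9).

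In Section 4 we draw two consequences for other notions. First, resampling makes every LSS mechanism leave-one-out stable on every data set. Second, if a task with linear accuracy criteria has a $\rho$-replicable algorithm using $N$ samples, then it can be solved with additional error $\gamma$ from $\tilde O(\rho\sqrt N/\gamma+1/\gamma^2)$ samples. A quadratic price for replicability is thus a general law for these tasks.

The main proof runs as follows. A mechanism that is stable for every distribution is stable for the weighted sample. By an integration by parts, its output then gives little indication of which records have large weights. So a query chosen from the output has nearly the same mean on the weighted sample, on the whole sample, and on the records of small weight. The last group is rarely drawn, and acts as a holdout set.

### 1.2 Additional Related Work

The expected stability loss was studied by Alabdulmohsin [Ala15]. The KL version is close to individual-sample mutual information [BZV20]. The $\chi^2$ version appears in [SL23], which notes how limited the composition guarantees of such Bayesian notions are. Known composition theorems impose stronger conditions, such as differential privacy, compression [CLN+16], leave-one-out KL stability [FS18], universal conditional mutual information [SZ20], or pairwise concentration [SL23].

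The closest positive result is due to Blanc [Bla23], who shows that subsampling suffices for mechanisms with few possible outputs. We put no restriction on the output, and the resample may be much larger than the data set. Bagging stabilizes averaged outputs [SBW24, BS26], which is a different guarantee. Randomly weighted bootstraps go back to Rubin [Rub81].

We borrow several techniques. Integration by parts against a random population underlies the fingerprinting lemmas [DSS+15, SU17]. There the attacker randomizes the population to force overfitting, whereas here the data holder randomizes it to prevent overfitting. Deriving concentration from a Stein identity follows Chatterjee [Cha07]. The smooth potential in Lemma 2.7 is in the style of Pinelis [Pin94].

## 2 LS stability and its properties

Let $\mathcal X$ and $\mathcal R$ be countable sets of elements and responses. A *mechanism* is a randomized map $M:\mathcal X^N\to\mathcal R$. A *query* is a function $q:\mathcal X\to[0,1]$. A *post hoc query* is a family $(q_r)_{r\in\mathcal R}$ of queries, and it may depend on the underlying distribution. Randomized analysts and randomized choices of queries are covered by conditioning on their coins.

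**Notational conventions.** For a function $q$ on $\mathcal X$, we write $q(P)$ for its mean under a distribution $P$, and $q(z)$ for its average over a tuple $z$. We write $y_+=\max\{y,0\}$, and $\mathrm{TV}$ for total variation distance.

### 2.1 Local Statistical Stability

Let $Z\sim P^N$ and $R=M(Z)$. Denote by $P^r$ the distribution of a uniformly chosen entry of $Z$, given $R=r$.

**Definition 2.1 (Local Statistical Stability [LS19]).** The *stability loss* of $r$ is $\ell(r)=\mathrm{TV}(P^r,P)$. The mechanism is *$(\epsilon,\delta)$-LSS* if, for every $P$,
$$\mathbb E\,(\ell(R)-\epsilon)_+\le\delta .$$

This is the definition of [LS19] for the family of i.i.d. distributions, with the maximizing set of responses substituted in.

**Definition 2.2 (Post hoc generalization [CLN+16]).** The mechanism is *$(\epsilon,\delta)$-post hoc generalizing* if, for every $P$ and every post hoc query,
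$$\Pr\big[\,|q_R(Z)-q_R(P)|>\epsilon\,\big]\le\delta .$$

**Lemma 2.3 (LSS in terms of tests).** *A mechanism is $(\epsilon,\delta)$-LSS if and only if, for every $P$, every $f:\mathcal R\to[0,1]$ and every post hoc query,*
$$\mathbb E\big[f(R)\,\big(q_R(Z)-q_R(P)-\epsilon\big)\big]\le\delta. \tag{1}$$
*In particular, $(\epsilon,\delta)$-post hoc generalization implies $(\epsilon,\delta)$-LSS.*

*Proof.* We have $\mathbb E[q_R(Z)\mid R]=q_R(P^R)$, and the maximum of $q(P^r)-q(P)$ over queries is $\ell(r)$. For the maximizing queries, the best $f$ is the indicator of $\ell(r)>\epsilon$. This gives the equivalence. For the last claim, the integrand in (1) is at most the indicator of $q_R(Z)-q_R(P)>\epsilon$. ∎

### 2.2 Properties

We first study composition when every mechanism has its own fresh data. Section 3 removes the need for fresh data.

**Definition 2.4 (Analyst and split mechanism).** An *analyst* $A$ chooses, in each round $j\le k$, a mechanism $M_j:\mathcal X^m\to\mathcal R$ as a function of the earlier responses. The *split mechanism* $\mathrm{Spl}_A$ divides its input $Z\in\mathcal X^{km}$ into blocks $Z^1,\dots,Z^k$ and computes $R_j=M_j(Z^j)$ with independent coins. It returns the *view* $V=(R_1,\dots,R_k)$.

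**Lemma 2.5 (Splitting preserves LSS).** *If every mechanism that $A$ can choose is $(\epsilon,\delta)$-LSS, then so is $\mathrm{Spl}_A$.*

*Proof.* Fix $j$, and condition on all other blocks and on the coins of all other rounds. Then $M_j$ is fixed, $Z^j\sim P^m$, and $V$ is a function of $R_j$. By (1),
$$\mathbb E\big[f(V)\big(q_V(Z^j)-q_V(P)-\epsilon\big)\big]\le\delta .$$
Averaging over $j$ gives (1) for $\mathrm{Spl}_A$. ∎

LSS concerns a uniformly chosen entry, so the posterior shifts of different blocks can cancel. The next quantity measures how much cancellation is available.

**Definition 2.6 (Truncated loss).** For $x$ in the support of $P$, let $\xi_r(x)=P^r(x)/P(x)-1$. For $\tau>0$, let
$$H_\tau(r)=\mathbb E_{x\sim P}\min\big\{\xi_r(x)^2/\tau,\ |\xi_r(x)|\big\}.$$

**Lemma 2.7 (Losses cancel on split samples).** *Suppose every mechanism that $A$ can choose is $(\tau,\delta)$-LSS and satisfies $\mathbb E H_\tau(R)\le\eta$ for every $P$. Then, for every $L\ge1$, the mechanism $\mathrm{Spl}_A$ is*
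$$\Big(2\eta+\frac{2\tau L}{k},\ \ \delta+\frac{\tau e^{-L}}{k}\Big)\text{-LSS}.$$

The proof is in Appendix A.

## 3 LSS Can Be Traded for Samples, and Composes

**Definition 3.1 (The Resampling Mechanism).** Let $M:\mathcal X^N\to\mathcal R$, and let $T$ be a positive integer.

> **Resampling Mechanism $\mathrm{Res}_T(M)$**
>
> **Input:** $s\in\mathcal X^n$
>
> 1. Draw $U_1,\dots,U_n$ independently and uniformly from $(0,1]$.
> 2. Set $W=\sum_iU_i^T$ and $g_i=U_i^T/W$.
> 3. Draw indices $I_1,\dots,I_N$ independently from $(g_1,\dots,g_n)$, and set $Z_t=s_{I_t}$.
>
> **Return** $R=M(Z)$.

Let $G$ be the weighted sample, $G(x)=\sum_{i:s_i=x}g_i$. Given $s$ and $U$, the input to $M$ has distribution exactly $G^N$.

We call $\mathrm{Res}_T(M)$ *$(\gamma,\beta)$-faithful* if the following holds for every distribution $D$ and every post hoc query. On input $S\sim D^n$, with probability at least $1-\beta$,
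$$|q_R(S)-q_R(D)|\le\gamma\qquad\text{and}\qquad|q_R(G)-q_R(D)|\le\gamma .$$

The first inequality is post hoc generalization on the actual data set, so it also gives $(\gamma,\beta)$-LSS. The second transfers the accuracy of $M$ from $G$ to $D$.

### 3.1 Resampling Trades Stability for Samples

**Theorem 3.2 (LSS can be traded for samples).** *Let $M:\mathcal X^N\to\mathcal R$ be $(\epsilon,\delta)$-LSS with $\epsilon>0$, and let $T\ge\log_2(1/\epsilon)$ be a positive integer. For every $n$ and every $\beta\in(0,1)$, the mechanism $\mathrm{Res}_T(M)$ on $n$ samples is $(\gamma,\ \beta+4\delta/\epsilon)$-faithful, where*
$$\gamma=90\,T\left(\frac{\epsilon N}{n}+\sqrt{\frac{\ln(9/\beta)}{n}}\right).$$

The main step holds for every fixed data set.

**Lemma 3.3 (The weights stay hidden).** *Let $M$ be $(\epsilon,\delta)$-LSS with $\epsilon>0$, and run $\mathrm{Res}_T(M)$ on a fixed $s\in\mathcal X^n$. Let $h:[0,1]\to[-1,1]$ be measurable with integral zero, and put $\psi(u)=\int_0^uh$. Let $\kappa>0$ satisfy $T|\psi(u)|\le\kappa u$ for all $u$. Given functions $c_i:\mathcal R\to[-1,1]$, set*
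$$Y=\sum_{i=1}^nc_i(R)\,h(U_i).$$
*Then, for $1\le L\le n$,*
$$\Pr\big[Y\ge12\kappa\epsilon N+3\sqrt{nL}\,\big]\le e^{-L}+\delta/\epsilon .$$

*Proof.* Let $N_i$ be the number of times index $i$ is drawn. Let $K_i=T\psi(U_i)/U_i$, so that $|K_i|\le\kappa$.

**Step 1: integration by parts.** Given $U=u$, an index sequence has probability $p_u=\prod_jg_j^{N_j}$, and
$$\frac{\partial p_u}{\partial u_i}=\frac{T}{u_i}\,(N_i-Ng_i)\,p_u .$$
With the other coordinates fixed and positive, $p_u$ extends to a continuously differentiable function of $u_i\in[0,1]$. Given the index sequence, $R$ is independent of $U$. Also $\psi(0)=\psi(1)=0$.

Integrate by parts in $u_i$, separately for each of the finitely many index sequences. For every bounded function $F_i$ of $R$ and $(U_j)_{j\ne i}$, we obtain
$$\mathbb E[h(U_i)F_i]=-\mathbb E\big[K_iF_i\,(N_i-Ng_i)\big]. \tag{2}$$

**Step 2: using stability.** Let $b_1,\dots,b_n$ and $f$ be functions of $(U,R)$, with $0<f\le1$ and $|b_i|\le Bf$ for a constant $B>0$. We claim that
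$$\mathbb E\sum_ib_i\,(N_i-Ng_i)\le2BN\,(\epsilon\,\mathbb Ef+\delta). \tag{3}$$

Define $b(x)=\sum_{i:s_i=x}g_ib_i/G(x)$ on the support of $G$, and $b(x)=0$ elsewhere. Given $(U,Z,R)$, the index $I_t$ equals $i$ with probability $g_i/G(Z_t)$ whenever $s_i=Z_t$. Hence the left side of (3) equals $N\,\mathbb E[b(Z)-b(G)]$.

Now condition on $U$. Then $Z\sim G^N$, and
$$q'=\frac12+\frac{b}{2Bf}$$
is a query determined by $R$. Applying (1) to $G$, $f$ and $q'$, and averaging over $U$, proves (3).

**Step 3: concentration.** Set
$$\lambda=\sqrt{L/n},\qquad y_0=6\kappa\epsilon N+2\sqrt{nL},\qquad w=6\kappa\epsilon N+\sqrt{nL},$$
and let
$$\varphi(y)=\exp\big(\lambda\min\{y-y_0-w,\,0\}\big)\in(0,1].$$
Write $a_i=c_i(R)h(U_i)$. Since $\ln\varphi$ is $\lambda$-Lipschitz and $\lambda\le1$,
$$|\varphi(Y-a_i)-\varphi(Y)|\le2\lambda\varphi(Y),\qquad\varphi(Y-a_i)\le3\varphi(Y). \tag{4}$$
The variable $F_i=c_i(R)\varphi(Y-a_i)$ is a function of $R$ and $(U_j)_{j\neq i}$. Therefore
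$$
\begin{aligned}
\mathbb E[Y\varphi(Y)]
&\overset{(a)}{\le}\sum_i\mathbb E[h(U_i)F_i]+2\lambda n\,\mathbb E\varphi(Y)\\
&\overset{(b)}{\le}6\kappa N\big(\epsilon\,\mathbb E\varphi(Y)+\delta\big)+2\lambda n\,\mathbb E\varphi(Y),
\end{aligned}
$$
where (a) uses (4), and (b) uses (2) and then (3) with $b_i=-K_iF_i$, $f=\varphi(Y)$ and $B=3\kappa$. Rearranging,
$$\mathbb E[(Y-y_0)\varphi(Y)]\le6\kappa N\delta .$$

The function $(y-y_0)\varphi(y)$ is at least $w$ for $y\ge y_0+w$. It is at least $-e^{-\lambda w}/\lambda$ everywhere, because $te^{-\lambda t}\le1/\lambda$ for $t\ge0$. Since $\lambda w\ge L\ge1$,
$$\Pr[Y\ge y_0+w]\le\frac{6\kappa N\delta}{w}+\frac{e^{-\lambda w}}{\lambda w}\le\frac\delta\epsilon+e^{-L}.\qquad∎$$

*Proof of Theorem 3.2.* Let $L=\ln(9/\beta)$. We may assume $\gamma<1$, so that $\sqrt{nL}\le n/(90T)$ and $L\le n$.

Call index $i$ *light* if $U_i\le1/2$, and let $\mathcal B$ be the set of light indices. We have $\mathbb EW=n/(T+1)\ge n/(2T)$. By Hoeffding's inequality, except with probability $2e^{-L}$,
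$$W\ge\frac n{4T}\qquad\text{and}\qquad|\mathcal B|\ge\frac n3. \tag{5}$$

We apply Lemma 3.3 conditionally on $S=s$, with the coefficients $c_i(r)=q_r(s_i)-q_r(s)$ and with their negatives. These coefficients sum to zero.

*The weighted sample agrees with the sample.* Take $h(u)=u^T-1/(T+1)$. Then $\psi(u)=(u^{T+1}-u)/(T+1)$, so $\kappa=1$ is admissible, and $Y=W\,(q_R(G)-q_R(S))$. Outside a further event of probability $2e^{-L}+2\delta/\epsilon$, the lemma and (5) give
$$|q_R(G)-q_R(S)|\le\frac{48T\epsilon N}{n}+12T\sqrt{\frac Ln}. \tag{6}$$

*The sample agrees with its light part.* Take $h=-1$ on $[0,1/2]$ and $h=1$ on $(1/2,1]$. Then $\kappa=T$ is admissible, and $Y=-2\sum_{i\in\mathcal B}c_i(R)$. Except with probability $2e^{-L}+2\delta/\epsilon$,
$$\Big|\sum_{i\in\mathcal B}\big(q_R(S_i)-q_R(S)\big)\Big|\le6T\epsilon N+\tfrac32\sqrt{nL}. \tag{7}$$

*The light part agrees with the population.* When (5) holds,
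$$\sum_{i\in\mathcal B}g_i\le n2^{-T}/W\le4T\epsilon .$$
Given such a $U$, the number $X$ of draws that land in $\mathcal B$ is binomial with mean at most $4T\epsilon N$. Thus $\mathbb E[e^X\mid U]\le e^{8T\epsilon N}$, and $X\le8T\epsilon N+L$ except with probability $e^{-L}$.

Next condition on $U$, on $I$, on the records that were drawn, and on $R$. The pair $(U,I)$ is independent of $S$, and $M$ sees only drawn records. So the undrawn records are still independent with distribution $D$. By Hoeffding's inequality, the sum of $q_R(S_i)-q_R(D)$ over undrawn light indices has absolute value at most $\sqrt{nL}$, except with probability $2e^{-L}$. Each drawn light index contributes at most $1$ in absolute value, and $L\le\sqrt{nL}$. Hence
$$\Big|\sum_{i\in\mathcal B}\big(q_R(S_i)-q_R(D)\big)\Big|\le8T\epsilon N+2\sqrt{nL}. \tag{8}$$

Combining (7) and (8), and dividing by $|\mathcal B|\ge n/3$, gives
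$$|q_R(S)-q_R(D)|\le\frac{42T\epsilon N}n+11\sqrt{\frac Ln}.$$
Together with (6), this proves both required inequalities. The exceptional events have total probability at most $9e^{-L}+4\delta/\epsilon$. ∎

We next specify which accuracy guarantees survive resampling.

**Definition 3.4 (Linear task).** A *linear task* consists of a family $\mathcal P$ of distributions and, for each response $r$, a set $\mathcal C_r$ of pairs $(q,t)$, where $q$ is a query and $t\in\mathbb R$. We require that $\mathcal P$ contain every distribution whose support lies within the support of a member. The error of $r$ is
$$\mathrm{err}(r,P)=\sup_{(q,t)\in\mathcal C_r}\big(q(P)-t\big).$$

Examples include the following.

- For answers $t_j$ to adaptively chosen queries $q_j$, take the pairs $(q_j,t_j)$ and $(1-q_j,1-t_j)$.
- For realizable or agnostic learning with a loss in $[0,1]$, take $\big(\tfrac12(1+\mathrm{loss}_r-\mathrm{loss}_h),\tfrac12\big)$ for each comparator $h$. The error is half the excess risk.
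- For learning a distribution in total variation, take $(\mathbf 1_E,r(E))$ for all $E\subseteq\mathcal X$.

**Corollary 3.5 (Resampling preserves accuracy).** *Suppose that, for every $P\in\mathcal P$, the mechanism $M$ has error at most $a$ with probability at least $1-\beta_0$. If $\mathrm{Res}_T(M)$ is $(\gamma,\beta)$-faithful, then for every $D\in\mathcal P$ it has error at most $a+\gamma$ with probability at least $1-\beta_0-\beta$.*

*Proof.* For each $r$ with $\mathrm{err}(r,D)>a+\gamma$, choose $(q_r,t_r)\in\mathcal C_r$ with $q_r(D)-t_r>a+\gamma$. Choose the other $q_r$ arbitrarily. Since $G\in\mathcal P$, we have $\mathrm{err}(R,G)\le a$ except with probability $\beta_0$. When this holds, $\mathrm{err}(R,D)>a+\gamma$ forces $q_R(D)-q_R(G)>\gamma$. ∎

### 3.2 LSS Composes after Resampling

The mechanism $\mathrm{Res}_T(\mathrm{Spl}_A)$ can be run online. The data holder draws the weights once, and gives $m$ new draws from $G$ to each mechanism as it arrives. The maximum of the errors over all rounds is again the error of a linear task, so Corollary 3.5 applies to the whole interaction. Throughout this subsection, $L=\ln(9/\beta)$.

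**Theorem 3.6 (LSS composes linearly).** *Let $0<\epsilon\le1/2$ and $T=\lceil\log_2(1/\epsilon)\rceil$. Suppose every mechanism that $A$ can choose is $(\epsilon,\delta)$-LSS, as holds if it is $(\epsilon,\delta)$-post hoc generalizing. Then $\mathrm{Res}_T(\mathrm{Spl}_A)$ is $(\gamma,\ \beta+4\delta/\epsilon)$-faithful, where*
$$\gamma=90\,T\left(\frac{k\epsilon m}{n}+\sqrt{\frac Ln}\right).$$

*Proof.* Combine Lemma 2.5 with Theorem 3.2 for $N=km$. ∎

The failure probability does not grow with $k$.

**Theorem 3.7 (LSS composes sub-linearly).** *Suppose every mechanism that $A$ can choose is $(\tau,\delta)$-LSS and satisfies $\mathbb EH_\tau(R)\le\eta$ for every $P$. Let $T\ge\log_2(k/\tau)$ be a positive integer. Then $\mathrm{Res}_T(\mathrm{Spl}_A)$ is $(\gamma,\ 2\beta+k\delta/\tau)$-faithful, where*
$$\gamma=90\,T\left(\frac{2m\,(k\eta+\tau L)}{n}+\sqrt{\frac Ln}\right).$$

*Proof.* Apply Theorem 3.2 with the parameters $(\epsilon',\delta')$ of Lemma 2.7. We have $\epsilon'\ge2\tau L/k$ and $L\ge2$. Therefore $T\ge\log_2(1/\epsilon')$ and $4\delta'/\epsilon'\le k\delta/\tau+\beta$. ∎

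**Corollary 3.8 (Square-root composition).** *Let $0<\epsilon\le1/2$, $k\ge L$ and $T=\lceil\log_2(k/\epsilon)\rceil$. Suppose every mechanism that $A$ can choose is $(\epsilon,\delta)$-LSS and satisfies one of the following.*

1. *$\mathbb E\,\chi^2(P^R\|P)\le\epsilon^2$ for every $P$.*
2. *$\mathbb E\,\mathrm{KL}(P^R\|P)\le\epsilon^2$ for every $P$, and $k\epsilon^2\le L$.*

*Then $\mathrm{Res}_T(\mathrm{Spl}_A)$ is $(\gamma,\ 2\beta+k\delta/\epsilon)$-faithful, where*
$$\gamma=O\left(T\Big(\frac mn\,\epsilon\sqrt{kL}+\sqrt{\frac Ln}\Big)\right).$$

*Proof.* Take $\tau=\epsilon\sqrt{k/L}\ge\epsilon$. In the first case, $H_\tau\le\chi^2/\tau$. In the second case $\tau\le1$, and the standard inequality
$$(1+y)\ln(1+y)-y\ \ge\ \frac{y^2}{2+2y/3}\ \ge\ \frac38\min\{y^2,|y|\}\qquad(y\ge-1)$$
gives $H_\tau\le3\,\mathrm{KL}/\tau$. Apply Theorem 3.7 with $\eta=3\epsilon^2/\tau$. ∎

Assuming pseudorandom generators, post hoc generalization against efficient analysts fails to compose even for two mechanisms [NSS+18]. Resampling also gives composition in this setting, with efficiency measured by circuit size. We say that a circuit computes a post hoc query if it computes $(r,x)\mapsto q_r(x)$.

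**Theorem 3.9 (Computational post hoc generalization composes).** *There is a polynomial $p$ with the following property. Suppose that the analyst, its mechanisms and a post hoc query $q$ are computed by circuits of size at most $\sigma$. Suppose that each mechanism satisfies Definition 2.2, with $\delta>0$, for post hoc queries of circuit size at most $p(\sigma,k,m,n,\log(1/\delta))$. Then the conclusion of Theorem 3.6 holds for $q$, with $2\delta$ in place of $\delta$.*

The proof is in Appendix B.

### 3.3 The Losses Are Necessary

A *selection rule* is any randomized map $\mathcal X^n\to\mathcal X^N$ whose output entries all occur in its input. Let $Z$ be its output on $S\sim D^n$, and let $R=M(Z)$. The *bias* of the rule on $M$ is the supremum of $\mathbb E[q_R(Z)-q_R(D)]$ over $D$ and over post hoc queries.

**Theorem 3.10 (The optimal rate of exchange).** *Let $\mathcal X$ be infinite, let $n\ge6$ and $k\ge1$ be integers, and let $0<\epsilon\le1$.*

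1. *For $N=kn$, there is an $(\epsilon,1/n)$-LSS mechanism on which every selection rule has bias at least $\min\{\epsilon k\ln(k+1)/256,\ 1/8\}$.*
2. *For $N=kn$, some selection rule has bias at most $(1+16k\ln(k+1))(\epsilon+\delta)+2e^{-n/6}$ on every $(\epsilon,\delta)$-LSS mechanism.*
3. *For $N=km$ with $\epsilon m$ an integer, there are $k$ mechanisms, each $(\epsilon,0)$-LSS, such that every selection rule has bias $\Omega(\min\{1,k\epsilon m/n\})$ on their split mechanism.*

The proof is in Appendix B. For $\epsilon\ge\delta=1/n$, the first two parts show that the best possible bias is
$$\Theta\big(\min\{1,\ \epsilon k\ln(k+1)\}\big).$$
Our resampler satisfies $\mathbb E[q_R(Z)-q_R(G)]\le\epsilon+\delta$. Letting $n\to\infty$ in part 1 therefore shows that the first term of Theorem 3.2, capped at $1$, is optimal up to a constant whenever $N/n\ge\epsilon^{-\Omega(1)}$. Part 3 shows that the linear growth in Theorem 3.6 is necessary.

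## 4 Relationship to other notions of stability

### 4.1 Definitions

**Definition 4.1 (Average leave-one-out stability).** A mechanism $M$ that accepts $n$ or $n-1$ records is *$\eta$-leave-one-out stable* if, for every $s\in\mathcal X^n$,
$$\frac1n\sum_i\mathrm{TV}\big(M(s),M(s_{-i})\big)\le\eta .$$
This is a total variation analogue of the notion in [FS18].

**Definition 4.2 (Replicability [ILPS22]).** A mechanism with coins $c$ is *$\rho$-replicable* if, for every $P$ and independent $Z,Z'\sim P^N$,
$$\Pr[M(Z;c)=M(Z';c)]\ge1-\rho .$$

### 4.2 Implications

Both proofs are in Appendix C.

**Theorem 4.3 (LSS is equivalent to leave-one-out stability after resampling).** *Every $\eta$-leave-one-out stable mechanism is $(0,2\eta)$-LSS. Conversely, under the assumptions of Theorem 3.2 and for $n\ge2$, the mechanism $\mathrm{Res}_T(M)$ is $\eta$-leave-one-out stable with*
$$\eta=10\,T(\epsilon+\delta)\frac Nn+2e^{-n/(8T^2)} .$$

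LSS averages both over data sets and over their elements, and [LS19] hoped that this averaging would allow new algorithms. Taking $N=n$ shows that, for distribution-free mechanisms, linear tasks and expected stability loss, averaging over data sets gains only a logarithmic factor, up to the sampling error.

**Theorem 4.4 (Replicability has a quadratic price for every linear task).** *Let $0<\rho\le0.01$. Suppose a $\rho$-replicable mechanism solves a linear task from $N$ samples, with error at most $a$ and success probability $0.99$. Then, for every $\gamma\in(0,1)$, a $(\gamma,0.1)$-post hoc generalizing mechanism solves it with error at most $a+\gamma$ and success probability $0.9$ from*
$$O\left(\frac{\rho\sqrt N\,\log^{3/2}(N/\rho)}{\gamma}+\frac{\log^2(N/\rho)}{\gamma^2}\right)$$
*samples.*

Let $n^*$ be the ordinary sample complexity of the task at error $a+\gamma$. Unless $n^*$ is of the order of the second term or smaller, the theorem gives
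$$N=\tilde\Omega\big((\gamma n^*)^2/\rho^2\big).$$
Lower bounds for particular learning problems appear in [BGH+23, LMPS26, Zha26], and we claim no priority for those cases. The new point is that a single reduction covers all linear tasks. No such square-root saving is available in general when passing from replicability to differential privacy [BBE+26].

## 5 Applications and Discussion

Theorem 3.6 lets differentially private mechanisms, compression schemes, and mechanisms that generalize for any other reason share a data set, in any adaptive order. Splitting the data among them takes $km$ samples. Resampling reaches error $\gamma$ with $\tilde O(k\epsilon m/\gamma+1/\gamma^2)$ samples, and each mechanism needs to be analyzed only once, on i.i.d. data.

Theorem 3.7 also turns bounds in expectation into bounds with high probability, because every mechanism is $(1,0)$-LSS. For example, consider an arbitrary mechanism on $m$ records with at most $b$ possible outputs. For an output $r$ of probability $p_r>0$, let $e_t(x)=\Pr[R=r\mid Z_t=x]-p_r$. The variables $e_t(Z_t)$ are projections of $\mathbf 1[R=r]$ onto mutually orthogonal spaces, so $\sum_t\mathbb Ee_t(Z_t)^2\le p_r$. Since $\xi_r=\sum_te_t/(mp_r)$, we get $\chi^2(P^r\|P)\le1/(mp_r)$. Hence $\mathbb E\chi^2(P^R\|P)\le b/m$.

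Taking $\tau=\max\{1,\sqrt{kb/(mL)}\}$, $\eta=b/(m\tau)$ and $\delta=0$, we find that $k$ such mechanisms compose with failure probability $2\beta$ and error
$$O\left(\log(2k)\Big(\frac{\sqrt{kmbL}+mL}{n}+\sqrt{\frac Ln}\Big)\right).$$
Up to logarithms, the first term is the rate of [Bla23] for linear test queries. Now take $m=1$ and $b=2$, and spend $\tilde O(1/\gamma^2)$ rounds on each statistical query, each round returning a Bernoulli bit with mean $q(Z_t)$. This answers $k$ queries from $\tilde O(\sqrt k/\gamma^2)$ samples, which matches the lower bound of [NSS+18] for post hoc generalizing mechanisms.

Our results have limits. The weights must stay secret. Stability under the true distribution alone is not enough, since the proof uses stability under reweightings of the sample. Only accuracy criteria expressed through bounded linear queries are transferred. Finally, we have shown that the logarithm is necessary in Theorem 3.2, but we do not know whether it is necessary in Theorem 3.6.

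## A Missing Details from Section 2

*Proof of Lemma 2.7.* Fix $P$, and write $\mathbb E_x$ for expectation over $x\sim P$. The joint probability of the blocks and a view $(r_1,\dots,r_k)$ is
$$\prod_jP^m(z^j)\Pr[M_j(z^j)=r_j],$$
where the $M_j$ are determined by the view. So the posterior of block $j$ is the one obtained from $M_j$ and $r_j$ alone. Let $\xi_j$, $\ell_j$ and $H_j$ be the corresponding quantities from Definitions 2.1 and 2.6. Then
$$2k\,\ell(V)=\mathbb E_x\Big|\sum_j\xi_j(x)\Big|.$$
For each $x$, the variable $\xi_j(x)$ has mean zero given the earlier responses.

Let $\phi(y)=\sqrt{\tau^2+y^2}$, and define
$$\Phi_j=\mathbb E_x\,\phi\Big(\sum_{i\le j}\xi_i(x)\Big),\qquad\Delta_j=\Phi_j-\Phi_{j-1}.$$
Then $\Phi_0=\tau$ and $\Phi_k\ge2k\,\ell(V)$. Since $|\phi'|\le1$ and $\phi''\le1/\tau$,
$$\phi(y+t)-\phi(y)-\phi'(y)t\le2\min\{t^2/\tau,\ |t|\}.$$
The linear term has conditional mean zero, so $\mathbb E[\Delta_j\mid R_{<j}]\le2\eta$. Moreover,
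$$|\Delta_j|\le\mathbb E_x|\xi_j(x)|=2\ell_j\le H_j+\sqrt{\tau H_j}.$$
For the last inequality, split according to whether $|\xi_j(x)|>\tau$, and use Cauchy–Schwarz on the small values.

Put $z_j=\min\{\Delta_j/(2\tau),1\}$. Then $|z_j|\le\max\{H_j/\tau,\sqrt{H_j/\tau}\}$, and so $\min\{z_j^2,|z_j|\}\le H_j/\tau$. For $z\le1$ we have $e^z\le1+z+\min\{z^2,|z|\}$. Therefore
$$\mathbb E[e^{z_j}\mid R_{<j}]\le1+2\eta/\tau\le e^{2\eta/\tau}.$$
Iterating, and using $y_+\le e^y$, gives
$$\mathbb E\Big(\sum_jz_j-\frac{2k\eta}{\tau}-L\Big)_+\le e^{-L}.$$

Finally, $\Delta_j\le2\tau z_j+2(\ell_j-\tau)_+$. Summing over $j$ and using $L\ge1$, we obtain
$$\ell(V)-2\eta-\frac{2\tau L}k\ \le\ \frac\tau k\Big(\sum_jz_j-\frac{2k\eta}\tau-L\Big)+\frac1k\sum_j(\ell_j-\tau)_+ .$$
The positive part of the right side has expectation at most $\tau e^{-L}/k+\delta$. ∎

## B Missing Details from Section 3

*Proof of Theorem 3.9.* The proof of Theorem 3.2 uses stability only in Step 2 of Lemma 3.3, where (1) is applied to the query
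$$q'(x)=\frac12-\frac16\sum_{i:s_i=x}\frac{g_i}{G(x)}\cdot\frac{K_i}{\kappa}\cdot c_i\cdot\frac{\varphi(Y-a_i)}{\varphi(Y)},$$
with $c_i=\pm(q_V(s_i)-q_V(s))$. We may assume $y_0+w\le n$, since otherwise that lemma is trivial. The proof of Lemma 2.5 reduces (1) to a single round $j$, with $s$, $U$, the other blocks and the other coins all fixed.

Hard-wire $s$, these blocks and coins, and the constants $g_i/G(s_i)$, $K_i/\kappa$, $h(U_i)$, $\lambda$ and $y_0+w$ into a circuit. From $R_j$, the circuit runs the remaining rounds to obtain $V$. It then computes $c_i$, $a_i$, $Y$ and $q'(x)$. This does not require knowledge of $D$.

All factors in the displayed sum are bounded by $3$, and the last is $O(1)$-Lipschitz in $(Y,a_i)$. So $O(\log(n/\delta))$ bits of precision give a query within $\delta/2$ of $q'$ everywhere, using a circuit of polynomial size. Applying the assumption on $M_j$ to this query gives
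$$\mathbb E\big(q'(Z^j)-q'(G)-\epsilon\big)_+\le2\delta .$$
This implies (1) for $q'$ and every $f$, with $2\delta$ in place of $\delta$. The rest of the proof is unchanged. ∎

*Proof of Theorem 3.10.* Let $N_x$ be the number of occurrences of $x$ in $Z$. If $Z$ comes from a selection rule, it has at most $n$ distinct entries. In that case,
$$\text{at least half of the entries of }Z\text{ have a value }x\text{ with }N_x\ge N/(2n). \tag{9}$$

**Part 1.** Fix $\mathcal X_0\subset\mathcal X$ of size $8n$, and define
$$\theta=\min\Big\{\frac{\epsilon k}{32},\ \frac1{\ln(k+1)}\Big\},\qquad a(c)=\theta\ln\big(1+\min\{c,k\}\big).$$
The mechanism draws independent uniform $\zeta_x\in[0,1)$ and outputs the set $\{x\in\mathcal X_0:\zeta_x<a(N_x)\}$.

*Bias.* Let $D$ be uniform on $\mathcal X_0$, and let $q_R$ be the indicator of $R$. By (9),
$$\mathbb Eq_R(Z)\ge\tfrac12\theta\ln(1+k/2)\ge\tfrac14\theta\ln(k+1).$$
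At most $n$ elements have $N_x>0$, so $\mathbb Eq_R(D)\le\frac18\theta\ln(k+1)$. The difference is at least the claimed bound.

*Stability.* Let $Z\sim P^N$ for an arbitrary $P$. Replace a uniformly chosen entry $Z_J$ by a fresh $X'\sim P$, and let $R'$ be the resulting output with the same $\zeta$. Exchanging $Z_J$ and $X'$ preserves the joint law and exchanges $R$ and $R'$. So the event $R=R'$ contributes zero to $\mathbb E[f(R)(q_R(Z_J)-q_R(X'))]$, and
$$\mathbb E\big[f(R)(q_R(Z)-q_R(P))\big]\le\mathbb E\big[f(R)\mathbf 1[R\ne R']\big]\le\mathbb E[f(R)(A_1+A_2)]. \tag{10}$$
Here $B_x(c)=\mathbf 1[a(c)\le\zeta_x<a(c+1)]$, and
$$A_1=\sum_{x\in\mathcal X_0:\,N_x\ge1}\frac{N_x}NB_x(N_x-1),\qquad A_2=\sum_{x\in\mathcal X_0}P(x)B_x(N_x).$$
The function $d(c)=\mathbb EB_x(c)=a(c+1)-a(c)$ is nonincreasing, and $d(c)\le\theta\,\mathbf 1[c<k]/(c+1)$. Put $\mu=8\theta/k\le\epsilon/4$.

Given $Z$, the variable $A_1$ is a sum of independent terms in $[0,1/n]$ with total mean at most $\mu$. Its conditional variance is therefore at most $\mu/n$.

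For $A_2$, we use the binomial bounds, valid when $P(x)>0$,
$$\mathbb E\frac1{N_x+1}\le\frac1{NP(x)},\qquad\mathbb E\frac1{(N_x+1)(N_x+2)}\le\frac1{(NP(x))^2}.$$
The first gives $\mathbb EA_2\le\mu$. For $x\ne y$, the function $\mathbb E[d(N_y)\mid N_x]$ is nondecreasing in $N_x$, while $d(N_x)$ is nonincreasing. So the terms of $A_2$ have nonpositive covariances. Since $\mathbf 1[c<k]\le(k+1)/(c+2)$, the second bound gives
$$\mathrm{Var}(A_2)\le\sum_{x\in\mathcal X_0}P(x)^2\,\mathbb Ed(N_x)\le\frac{8n\theta(k+1)}{N^2}\le\frac{2\mu}n .$$

The inequality $(y-\mu)_+\le y^2/(4\mu)$ now yields $\mathbb E(A_i-2\mu)_+\le1/(2n)$ for $i=1,2$. With (10) and $4\mu\le\epsilon$, this proves (1) with $\delta=1/n$.

**Part 2.** Let $\alpha=n/(16\ln(k+1))$. After producing $t$ entries, the rule takes the next unused record with probability $\alpha/(\alpha+t)$. Otherwise, or if no unused record remains, it copies a uniformly chosen earlier entry.

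First suppose that the supply of records is unlimited. By the Blackwell–MacQueen theorem [BM73], this urn sequence is conditionally i.i.d. from a random distribution $G$, and for every query $q$,
$$\mathbb E[q(G)\mid Z]=\frac{\alpha\,q(D)+N\,q(Z)}{\alpha+N}.$$
Since $R$ is independent of $G$ given $Z$,
$$\alpha\,\mathbb E[q_R(G)-q_R(D)]=N\,\mathbb E[q_R(Z)-q_R(G)]\le N(\epsilon+\delta).$$
The bias is therefore at most $(1+N/\alpha)(\epsilon+\delta)$.

The number of records used is a sum of independent indicators. Its mean is at most
$$1+\alpha\ln(1+N/\alpha)\le1+5n/16\le n/2,$$
because $1+16k\ln(k+1)\le(k+1)^5$. By the Chernoff bound, it exceeds $n$ with probability at most $e^{-n/6}$. Limiting the supply to $n$ records thus changes the bias by at most $2e^{-n/6}$.

**Part 3.** Each mechanism outputs the entries at a uniformly random set of $\epsilon m$ positions. Its posterior is a mixture that gives weight $1-\epsilon$ to $P$, so it is $(\epsilon,0)$-LSS. Let $q_V$ be the indicator of the set of revealed values. Given $Z$, a value $x$ stays hidden with probability at most $(1-\epsilon)^{N_x}$. By (9),
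$$\mathbb Eq_V(Z)\ge\tfrac12\big(1-e^{-\epsilon N/(2n)}\big).$$
On the other hand, $q_V(D)$ is arbitrarily small when $D$ is uniform on a large enough set. ∎

## C Missing Details from Section 4

*Proof of Theorem 4.3.* For the first claim, let $S\sim P^n$, $R=M(S)$ and $R_i=M(S_{-i})$. Let $\eta_i=\mathbb E\,\mathrm{TV}(M(S),M(S_{-i}))$. Since $R_i$ is independent of $S_i$,
$$\mathbb E[f(R)q_R(S_i)]\le\mathbb E[f(R_i)q_{R_i}(P)]+\eta_i\le\mathbb E[f(R)q_R(P)]+2\eta_i .$$
Averaging over $i$ gives (1) with parameters $(0,2\eta)$.

For the converse, fix $s$ and sets $E_1,\dots,E_n\subseteq\mathcal R$. Apply (2) with $F_i=\mathbf 1[R\in E_i]$ and with the function $h$ used for (7). Then apply (3) with $f=1$ and $B=T$. This gives
$$\sum_i\big(\Pr[R\in E_i]-\Pr[R\in E_i\mid U_i\le\tfrac12]\big)\le2TN(\epsilon+\delta).$$

Given $U$ and $N_i=0$, the indices are drawn independently according to the weights of the other records. Hence
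$$\Pr[R\in E_i\mid U_i\le\tfrac12]-\Pr[\mathrm{Res}_T(M)(s_{-i})\in E_i]\le\Pr[N_i\ge1\mid U_i\le\tfrac12].$$
The right sides sum to twice the expected number of light indices that are drawn. As in the proof of Theorem 3.2, that expectation is at most
$$4T\epsilon N+n\Pr[W<n/(4T)]\le4T\epsilon N+ne^{-n/(8T^2)}.$$
Add the bounds, choose each $E_i$ to attain the total variation distance, and divide by $n$. ∎

*Proof of Theorem 4.4.* We first suppress rare outputs by repeating the mechanism with shared coins, a standard device for replicable algorithms [ILPS22, BGH+23]. The mechanism $M'$ draws $c$ once and runs $M(\cdot\,;c)$ on $J\ge2$ disjoint blocks of size $N$. It returns the strict majority output if there is one, and a fixed default response otherwise.

Fix $P$. Let $y_c$ be a most likely output of $M(\cdot\,;c)$, and let $p_c$ be its probability. Two runs with coins $c$ agree with probability at most $p_c$, so $\mathbb E(1-p_c)\le\rho$.

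*Accuracy.* For $P\in\mathcal P$, a single run differs from $y_c$ or has error above $a$ with probability at most $0.02$. By Markov's inequality, with probability at least $0.96$ fewer than half of the runs do so. In that case $M'$ returns $y_c$, and its error is at most $a$.

*Stability.* Put $\nu=8\cdot2^{-J/2}$ and condition on $c$. An output of probability $p\le1/8$ wins a majority with probability at most $2^Jp^{J/2}\le p\nu$. So, except with probability $\nu$, the response of $M'$ lies in a fixed list of at most $8$ values: the default, and the outputs of probability above $1/8$. If $p_c\ge7/8$, then the response is $y_c$ except with probability $2^J8^{-J/2}\le\nu$.

Given $f$ and a post hoc query, let $X_r=f(r)(q_r(Z)-q_r(P))$, where $Z\sim P^{JN}$. For each fixed $r$,
$$\mathbb EX_r=0,\qquad|X_r|\le1,\qquad\mathbb E|X_r|\le\frac1{2\sqrt{JN}} .$$
If $p_c\ge7/8$, comparing $X_R$ with $X_{y_c}$ gives $\mathbb E[X_R\mid c]\le2\nu$. Otherwise, summing over the list gives $\mathbb E[X_R\mid c]\le4/\sqrt{JN}+\nu$. The second case has probability at most $8\rho$, so
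$$\mathbb EX_R\le\frac{32\rho}{\sqrt{JN}}+2\nu .$$
Choose $J=O(\log(N/\rho))$ so that $2\nu\le\rho/\sqrt{JN}$. By Lemma 2.3, $M'$ is $(0,\delta)$-LSS for $\delta=33\rho/\sqrt{JN}$.

Apply Theorem 3.2 to $M'$ with $\epsilon=100\delta$, $\beta=0.02$ and $T=O(\log(N/\rho))$. Here $\epsilon\cdot JN=3300\,\rho\sqrt{JN}$, so the stated number of samples makes $\mathrm{Res}_T(M')$ $(\gamma,0.06)$-faithful. Corollary 3.5 gives error at most $a+\gamma$ with probability at least $0.9$. ∎
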